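# The Price of Exact AoI Forecasts in Robust Distributed Control over a Shared Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** To announce the age of information (AoI) in advance, a network has to give up granting the channel to whichever subsystem needs it most at the moment. This paper bounds the resulting loss for $n$ linear subsystems with local state measurements, convex coupling constraints, symmetric polytopic disturbances, and loss-free broadcasts. Every design based on priority arbitration can be replaced by one whose schedule is fixed $N$ steps ahead. With $C$ times as many channels, where $C$ exceeds an absolute constant, the tolerated disturbances shrink by at most a factor $O(Cn^{O(1/C)}\ln(nN))$. This bound is independent of the dynamics, the state dimensions, the constraints, and the duration of operation. Conversely, for $n\ge 2^{32C}$ some plants lose a factor $\Omega(n^{1/(32C)}\ln(nN)/\ln n)$ under all deterministic controllers, even if $N=1$. For horizons polynomial in $n$, a bandwidth factor of order $\ln n/\ln\ln n$ is therefore necessary and sufficient for a polylogarithmic worst-case loss. The results are scaling laws with large constants, and no efficient synthesis is claimed.

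## I. Introduction

Locally controlled subsystems that share a communication channel can profit from the network in two ways. The network can react to the plant, by granting each slot to the subsystem with the most urgent data, as in the try-once-discard protocol [2]. Or it can be predictable, so that every controller knows when fresh data will arrive and plans accordingly. These demands conflict, because a slot that has been promised is no longer available for an unforeseen event.

Hahn, Schoeffauer, Wunder, and Stursberg [1] developed the second option. Their network controller passes forecasts of the age of information (AoI) to robust distributed predictive controllers. To make the forecasts reliable in their platoon example, it retains its previous plan and optimizes only the last slot of the horizon. The authors note that this restricts the network control, but do not quantify the restriction. This leaves open whether an architecture built on AoI forecasts can come close to the best reactive design.

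Reactive and predetermined communication have mostly been compared for single loops and quadratic criteria. Event triggering reduces the variance of a controlled integrator [3], whereas [4] shows, under its assumptions, that it cannot improve the $\ell_2$ gain of optimal periodic control at the same rate. The bandwidth spent on scheduling is taken into account in [5]. For static linear recovery on symmetric convex sets, adaptive measurements gain at most a factor of two [6]. For several loops, slots are reserved in advance by self-triggered predictive control [7] and by predictive triggering [8], and [9] constructs offline and online schedules that ensure robust invariance. These works do not bound the loss due to advance scheduling over all distributed controllers subject to hard coupling constraints.

The present paper provides such bounds. Let $\Lambda(n,N,C)$ be the worst-case factor by which the disturbances must be reduced when one channel with priority arbitration is replaced by $C$ channels scheduled $N$ steps ahead. The subsystems are linear, the constraints convex, the disturbance sets symmetric polytopes, and the links free of losses. For $C\ge8000$, $n\ge2^{32C}$, and every $N\ge1$, it is shown that

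$$
\frac{n^{1/(32C)}}{48\ln n}\,\ln(nN)\;\le\;\Lambda(n,N,C)\;\le\;c_0\,C\,n^{64000/C}\,\ln(nN), \tag{1}
$$

where $c_0$ is an absolute constant. The lower bound does not need the restriction on $C$, and the upper bound does not need the restriction on $n$. At a fixed bandwidth factor, the first step of the forecast thus already costs a power of $n$, while the horizon enters only logarithmically.

Several tools come from other areas. Compensating for a scheduling handicap by extra capacity is the resource augmentation of [10]. The upper bound combines the minimax theorem with posterior probabilities, an approach developed systematically for online algorithms in [11], and its harmonic weights are modeled on the representation of max-stable processes [12]. The accumulation of load along a tree in the lower bound is in the spirit of [13].

Section II fixes the model. Section III shows how an arbitration rule can be emulated on a predetermined schedule, and Section IV turns this emulation into distributed controllers. Section V constructs the plants for the lower bound.

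## II. Set-Up and Notation

*Set-up:* The plant consists of $n\ge2$ subsystems

$$
x^j_{k+1}=A^j_kx^j_k+B^j_ku^j_k+w^j_{k+1},\qquad x^j_0=\bar x^j+w^j_0, \tag{2}
$$

with known $\bar x^j$. The disturbance $w^j$ represents any local event that the other subsystems cannot foresee, such as the setpoint change in [1]. As in [1], the subsystems interact through constraints rather than through their dynamics.

**Assumption 1.** Each disturbance set $\mathcal W^j$ is a polytope with $\mathcal W^j=-\mathcal W^j$. The stacked states and inputs must satisfy $(x_k,u_k)\in\mathcal Z_k$ for all $k\ge0$, where each $\mathcal Z_k$ is convex.

The controller of subsystem $j$, called agent $j$, measures only its own state. In step $k$ it therefore knows $w^j_{\le k}=(w^j_0,\dots,w^j_k)$. If it broadcasts in slot $k$, all agents know $w^j_{\le k}$ from step $k+1$ on. The *transcript* $\theta_k$ lists the senders and contents of all broadcasts up to slot $k$, and is empty for $k<0$. Control laws are arbitrary deterministic functions

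$$
u^j_k=\kappa^j_k(\theta_{k-1},w^j_{\le k}). \tag{3}
$$

A *design* consists of such laws and a rule for channel access.

**Definition 2.** In an *arbitrated* design with $m$ channels, each agent either abstains from slot $k$ or submits a real-valued bid, as a function of $(\theta_{k-1},w^j_{\le k})$. The $m$ highest bidders broadcast, or all bidders if there are fewer. Ties are broken by index.

In an *$N$-forecastable* design with $m$ channels, the set of senders in slot $k$ has at most $m$ elements and is a function of $\theta_{k-N}$.

A design *tolerates* $\rho>0$ if the constraints hold whenever $w^j_k\in\rho\mathcal W^j$ for all $j,k$.

Bids occupy no slot, and losing bids are not observed. Arbitrated designs include try-once-discard, event triggering with priority-based contention, and central polling. In an $N$-forecastable design, the AoI values for steps $k+1,\dots,k+N$ are known exactly in step $k$. The scheduler may still use all plant data broadcast early enough.

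The *price* $\Lambda(n,N,C)$ is the infimum of all $\lambda>0$ with the following property: every plant with $n$ subsystems that satisfies Assumption 1 and has an arbitrated design with one channel tolerating $1$ also has an $N$-forecastable design with $C$ channels tolerating $1/\lambda$.

*Notation:* Intervals are sets of consecutive integers, and $|J|$ is the number of steps in $J$. A *run* is a disturbance sequence with $w^j_k\in\mathcal W^j$ for all $j,k$. A *segment* $\sigma=(j,[a,e))$ consists of an agent and a nonempty interval, and $e$ is its *end*. It lies *inside* $R$ if $[a,e)\subseteq R$. Finally, $t_+=\max(t,0)$.

## III. Communication Network

Fix an arbitrated design with $m$ channels, and let $\theta_k(\hat w)$ be its transcript in a run $\hat w$. This section constructs random virtual runs whose mean reproduces a fraction of the true disturbance. The true data are placed where they do not influence the virtual transcript until they have really been broadcast.

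Given a run and a segment $(j,J)$, a sequence $y=(y_k)_{k\in J}$ of vertices of $\mathcal W^j$ is called *quiet* if agent $j$ wins no slot in $J$ after its values on $J$ are replaced by $y$.

**Lemma 3.** Consider segments of distinct agents with a common end $e$, and a run $\hat w$ in which none of these agents wins a slot in its segment. Replace the values on any number of these segments by quiet sequences. Then $\theta_{e-1}$ is unchanged, and so is the set of quiet sequences of each of the segments.

*Proof.* Say that a bid *loses* in slot $k$ if it is an abstention or is outranked by $m$ winners of slot $k$ in $\hat w$. If some non-winners switch to losing bids, the winners remain the same. If a single non-winner switches to a bid that does not lose, it wins.

By induction on $k$, a sequence is therefore quiet exactly if, for every $k$ in the segment, the bid computed from $\theta_{k-1}(\hat w)$ and the agent's modified data loses. The same induction shows that simultaneous replacements preserve $\theta_{e-1}$. The winning bids can be computed from the transcript. Hence the criterion for quietness involves only $\theta_{e-1}$ and the agent's own data, which proves the second claim. ∎

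A *frame* on a finite interval $P$ consists of *windows* and a family $\mathcal F$ of segments. The windows are subintervals of $P$ with at least one step between any two of them. Each segment lies inside a window, and the segments of any one agent are disjoint. The frame has *order* $h$ if the segments in each window have at most $h$ distinct ends. A *prefix* is a random run on the steps before $P$ that takes finitely many values.

**Lemma 4.** Let a frame of order $h$ with $\mathcal F\neq\emptyset$ and a prefix be given, and let

$$
0<\eta\le\frac{1}{12h\,(1+\ln(30|\mathcal F|))}.
$$

The segments can be divided into *regular* and *exceptional* ones, depending only on the frame and the law of the prefix, such that the following holds.

1. At most $6m|R|$ exceptional segments lie inside any interval $R$.
2. For every run $w$ on $P$ that vanishes outside the regular segments, the prefix can be continued over $P$ to a random run $\hat w$, whose values on $P$ are vertices or zero, with
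$$
\mathbb E\,\hat w_k=\eta w_k+\delta_k,\qquad k\in P, \tag{4}
$$
where $\delta$ is a run. The auxiliary random variables are independent of the prefix, and their law does not depend on $w$.
3. For fixed values of the prefix and the auxiliary variables, $\theta_{k-1}(\hat w)$ depends on $w$ only through segments with end $e<k$. The same is true of $\delta_k$. The values $\hat w^j_{\le k}$ depend only on these segments and on $w^j_{\le k}$.

For an empty family, the zero continuation has the same properties.

*Proof.* *Step 1: A game.* A *script* $v$ assigns a vertex $v^j_k$ of $\mathcal W^j$ to every step of every segment. A *strategy* continues the prefix window by window, using the value zero outside the segments.

At the start of a window, the strategy knows the prefix and the script on earlier windows. It chooses a *draft*, which assigns vertices to all segments of the window. It also declares some segments *open*. These must have a common end, and their drafts must be quiet. Quietness refers to the run formed by the past and the draft.

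Segments that are not open keep their draft. An open segment *follows* the script by the following rule. It stores a quiet sequence $y$, initially its draft. If some quiet sequence agrees with the script up to step $k$, then $y$ is replaced by the first such sequence in a fixed order, and step $k$ is a *hit*. Otherwise $y$ is retained, and step $k$ is a *miss*. In both cases $\hat w^j_k=y_k$.

A miss is followed only by misses, so the values used form the final sequence $y$, which is quiet. By Lemma 3, the transcript before the common end is that of the draft.

For a possibly randomized strategy, define

$$
F(v,\sigma,k)=\Pr(\sigma\text{ is open, }k\text{ is a hit})-\Pr(\sigma\text{ is open, }k\text{ is a miss}),
$$

where the probabilities include the prefix. Let $\mathcal L$ be the polytope of all $\lambda\in[0,1]^{\mathcal F}$ that satisfy

$$
\sum_{\sigma\text{ inside }R}\lambda_\sigma\le m|R|\qquad\text{for every interval }R. \tag{5}
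$$

Put $r=30|\mathcal F|$ and $H=\sum_{i=1}^r1/i\le1+\ln r$. One player chooses a strategy and $\lambda\in\mathcal L$. The opponent chooses a script and a *target* $(\sigma,k)$, where $k$ is a step of $\sigma$. The payoff is $3hH\,F(v,\sigma,k)+3\lambda_\sigma$.

Step 2 shows that an expected payoff of at least $3/4$ can be obtained against every distribution $\mu$ of scripts and targets. There are finitely many pure strategies, scripts, and targets. The minimax theorem then gives one randomized strategy and one $\lambda\in\mathcal L$ with

$$
3hH\,F(v,\sigma,k)+3\lambda_\sigma\ge\tfrac34\qquad\text{for all }v,\sigma,k. \tag{6}
$$

*Step 2: A reply to $\mu$.* Draw independent scripts $v^1,\dots,v^r$ from the script marginal of $\mu$, and continue the prefix by the following experiment. At the start of a window, let $\mathcal G$ comprise the prefix, all $r$ scripts on earlier windows, and all earlier random choices. For a segment $\sigma$ in this window, put

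$$
c^i_\sigma=\mu\bigl(\text{the target is in }\sigma\mid v=v^i\text{ on earlier windows}\bigr),\qquad
\zeta_\sigma=\max_{i\le r}\frac{c^i_\sigma}{i}.
$$

The least maximizing index is the *owner* of $\sigma$.

Draw the drafts of the segments independently, given $\mathcal G$. The draft on $\sigma$ has the law of the script on $\sigma$ under $\mu$, conditioned on agreement with the owner's script on earlier windows and on the target being in $\sigma$. If $\zeta_\sigma=0$, the draft is arbitrary. Let

$$
\pi_\sigma=\Pr(\text{the draft on }\sigma\text{ is not quiet}\mid\mathcal G).
$$

Independently, choose an end uniformly from $h$ candidates that include all ends in the window. Every segment with this end, a quiet draft, and $\pi_\sigma\le1/3$ follows the script of its owner. All other segments keep their drafts.

Set $\lambda_\sigma=\mathbb E\pi_\sigma$. A segment whose draft is not quiet contains a slot that its agent wins under the draft. Each slot has at most $m$ winners, and the segments of an agent are disjoint. Thus (5) holds.

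The experiment yields a strategy for each $i\le r$. This strategy uses the opponent's script in place of $v^i$ and generates the other scripts itself. Among the following segments, only those owned by $i$ are declared open. The values on the remaining ones are computed at the start of the window and included in the draft. By Lemma 3, this does not change the outcome. In particular, the experiment has the same law for every $i$.

Consider strategy $i$, and condition on $\mathcal G$. The target is in $\sigma$ with probability $c^i_\sigma$. Suppose that it is, that $i$ owns $\sigma$, and that $\pi_\sigma\le1/3$. The opponent's script on $\sigma$ then has the same law as the draft on $\sigma$, and both are independent of the drafts on the other segments. Each therefore fails to be quiet with probability $\pi_\sigma$.

If the end of $\sigma$ is chosen, the indicator of a hit minus the indicator of a miss is at least

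$$
1-\mathbf 1\{\text{draft not quiet}\}-2\cdot\mathbf 1\{\text{script not quiet}\},
$$

which has conditional mean $1-3\pi_\sigma$. Playing strategy $i$ with probability $1/(iH)$ consequently gives

$$
\mathbb E_\mu F\ge\frac1{hH}\sum_\sigma\mathbb E\bigl[\zeta_\sigma(1-3\pi_\sigma)_+\bigr]. \tag{7}
$$

Let $\bar c_\sigma=\mathbb Ec^1_\sigma$, so that $\sum_\sigma\bar c_\sigma=1$. The segments with $\bar c_\sigma\ge3/r$ carry at least $9/10$ of this sum. For such a segment, put $t=\bar c_\sigma/3$. Since $c^1_\sigma/t\le r$,

$$
\sum_{i=1}^r\Pr(c^i_\sigma\ge it)=\mathbb E\lfloor c^1_\sigma/t\rfloor\ge2.
$$

The variables $c^i_\sigma$ are independent, so $\Pr(\zeta_\sigma<t)\le\exp(-2)$. Moreover,

$$
\zeta_\sigma(1-3\pi_\sigma)_+\ge t\bigl(\mathbf 1\{\zeta_\sigma\ge t\}-3\pi_\sigma\bigr).
$$

The other segments contribute nonnegative terms to (7). Hence

$$
3hH\,\mathbb E_\mu F+3\sum_\sigma\bar c_\sigma\lambda_\sigma\ge\tfrac9{10}\bigl(1-\exp(-2)\bigr)>\tfrac34,
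$$

which establishes (6).

*Step 3: Matching the true disturbance.* Use the strategy in (6), and call $\sigma$ exceptional if $\lambda_\sigma>1/6$. Claim 1 follows from (5). On regular segments, $F\ge1/(12hH)\ge\eta$ for every script.

Let $k$ be a step of a regular segment $\sigma$ of agent $j$. Fix the script on earlier windows and on $\sigma$ before $k$. For each possible vertex $z=v^j_k$, define

$$
\Phi(z)=\mathbb E\bigl[\hat w^j_k\,\mathbf 1\{\sigma\text{ open}\}\bigr]=p_+z+p_-\gamma.
$$

Here $p_+$ and $p_-$ are the probabilities of a hit and a miss, and $\gamma\in\mathcal W^j$. All three may depend on $z$, but $p_+-p_-\ge\eta$. For any direction $\xi$, let $z$ maximize $\xi^\top z$ over $\mathcal W^j$. Symmetry gives $\xi^\top\gamma\ge-\xi^\top z$, and therefore $\xi^\top\Phi(z)\ge\eta\,\xi^\top z$. By separation,

$$
\eta\mathcal W^j\subseteq\operatorname{conv}\{\Phi(z):z\text{ a vertex of }\mathcal W^j\}.
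$$

The vertex $v^j_k$ can thus be drawn, by means of a fresh uniform random variable, so that $\Phi(v^j_k)$ has conditional mean $\eta w^j_k$. On exceptional segments, use a fixed script. The resulting script is independent of the prefix and of the randomization of the strategy.

Define $\delta^j_k=\mathbb E[\hat w^j_k\mathbf 1\{\sigma\text{ not open}\}]$ on regular segments, and $\delta^j_k=\mathbb E\hat w^j_k$ elsewhere. Since $\mathcal W^j$ is convex and contains zero, $\delta$ is a run, and (4) holds.

In each window, the draft, the choice of open segments, and $\delta$ depend on $w$ only through earlier windows. The ends in those windows precede the start of the current one. The values on an open segment depend in addition, and causally, on the agent's own data in that segment. By Step 1, they affect the transcript only from slot $e$ on. This proves claim 3. ∎

Lemma 4 leaves some segments unserved, and different frames may leave different ones. The next lemma shows that a moderate number of frames suffices to make all remaining demands schedulable.

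Fix an integer $s\ge1$, and put

$$
b=\lceil n^{1/s}\rceil,\qquad K_0=3s(1+384b^3).
$$

The *scales* are the numbers $d=1,b,b^2,\dots$ smaller than $n$. There are at most $s$ of them.

**Lemma 5.** Let $P=[a,e)$, where $a$ and $e$ are multiples of the largest scale, and let the laws of $K_0$ prefixes be given. One can choose a frame of order $4b$ for each prefix, and a schedule on $P$ with $3780sm$ channels, with the following property. Every interval $J\subseteq P$ with $1\le|J|<n$ in which agent $j$ has no slot is contained in a regular segment of $j$ in one of the frames.

*Proof.* Call $(j,J)$ *covered* if $J$ is contained in a regular segment of $j$ in a frame chosen so far.

*Step 1: The frames.* Fix a scale $d$. Divide time into cells $[td,(t+1)d)$, $t\in\mathbb Z$, and call an interval *aligned* if it is a union of cells. Use the windows

$$
P\cap[2bdt,\,2bdt+4bd),\qquad t\in\mathbb Z,
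$$

divided into three classes according to $t\bmod3$. Each step lies in two windows. Every aligned subinterval of $P$ with at most $2b$ cells lies in some window.

For each class, the first frame consists of the segments $(j,I)$ for all agents $j$ and all windows $I$ of the class. By Lemma 4, at most $24mbd$ agents are exceptional in a window. At most $24mbd\,(4b)^2=384mdb^3$ aligned segments in that window remain uncovered.

Call a window *overloaded* if some aligned interval $R$ in it contains more than $7m|R|$ uncovered aligned segments that are disjoint for each agent. The next frame consists of one such family from every overloaded window of the class. By Lemma 4, more than $m|R|\ge md$ segments of each family become covered. A window that is not overloaded cannot become overloaded later. After at most $384b^3$ repetitions, no window of the class is overloaded.

Doing this for all scales and classes takes at most $K_0$ frames. Unused frames are left empty.

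*Step 2: Few disjoint demands remain.* For each agent, consider its uncovered intervals in $P$ of length less than $n$. Select a shortest one, discard all that meet it, and repeat. The selected intervals of an agent are disjoint. Every interval under consideration meets a selected one that is no longer than itself.

Fix an interval $R$ and a scale $d$. Count, over all agents, the selected intervals inside $R$ with length in $[d,bd)$. If there are any, then $|R|\ge d$. Enlarge each to its smallest aligned superset. These supersets are uncovered, have at most $b+1$ cells, and lie in an aligned interval $\tilde R$ with $|\tilde R|\le3|R|$.

Taking every second interval of each agent splits the supersets into two families that are disjoint for each agent. Each family has at most $7m|I\cap\tilde R|$ members inside a window $I$. The count is therefore at most $2\cdot7m\cdot2|\tilde R|\le84m|R|$. Summing over the scales, at most $84sm|R|$ selected intervals lie inside $R$.

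*Step 3: The schedule.* For a selected interval $[l,l+L)$, cut $[l-L+1,\,l+2L-1)$ from the left into *pieces* of length $\lceil L/2\rceil$. Discard the remainder and all pieces not contained in $P$. At most five pieces are left.

An interval in $P$ of length at least $L$ that meets the selected interval has a subinterval of length $L$ that also meets it. This subinterval contains a whole piece, because $L\ge2\lceil L/2\rceil-1$. It thus suffices to give each agent one slot in each of its pieces.

If a piece lies inside $R$, then $L\le2|R|$, and its selected interval lies within distance $4|R|$ of $R$. By Step 2, at most $5\cdot84sm\cdot9|R|=3780sm|R|$ pieces lie inside $R$. Any union of pieces is a disjoint union of intervals, so Hall's marriage theorem assigns each piece a slot within it, with at most $3780sm$ pieces per slot. ∎

## IV. Distributed Control System

The controllers now average the inputs that the arbitrated design would apply in the virtual runs. Linearity of (2) and convexity of the constraints make this average feasible.

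**Theorem 6.** Let Assumption 1 hold, and suppose that an arbitrated design with $m$ channels tolerates $1$. For all integers $s,N\ge1$, there is an $N$-forecastable design with $8000sm$ channels that tolerates some $\rho$ with

$$
\frac1\rho\le c_0\,s\,n^{4/s}\ln(nN), \tag{8}
$$

where $c_0$ is an absolute constant.

*Proof.* Choose a multiple $\Delta$ of the largest scale with $N+n\le\Delta\le N+2n$. For $t\ge0$, epoch $t$ is $[t\Delta,(t+1)\Delta)$, and its planning interval is $P_t=[t\Delta,(t+2)\Delta)$. A frame on $P_t$ has at most $2n\Delta$ segments. Put

$$
\eta=\frac1{48b\,(1+\ln(60n\Delta))},\qquad K=2K_0,\qquad\rho=\frac{\eta}{3K}.
$$

Then $\eta$ is admissible in Lemma 4 for $h=4b$, and (8) follows from $b\le2n^{1/s}$. Write the true disturbance as $\rho w$, where $w$ is a run.

*Schedule.* One channel serves the agents in round-robin order. The design maintains $K$ random virtual runs $\hat w^{(1)},\dots,\hat w^{(K)}$. Half of them are used for the even epochs and half for the odd epochs, and the latter are zero during epoch $0$.

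For epoch $t$, apply Lemma 5 on $P_t$, taking the pasts of the corresponding $K_0$ virtual runs as prefixes. The resulting frames and schedule form *plan $t$*. Each slot belongs to at most two plans, so at most $7560sm+1\le8000sm$ channels are needed.

*Division of the disturbance.* For $k$ in epoch $t$, let $l\ge k$ be the first slot given to agent $j$ by plan $t$ or by the round robin. Then $l<k+n$.

If $l=k$, assign $w^j_k$ to a sequence $w^{(0)}$. Otherwise, Lemma 5 shows that $[k,l)$ is contained in a regular segment of $j$ in the frame of some virtual run. Assign $w^j_k$ to $w^{(p)}$, where $p$ is the least index of such a run. The end of this segment satisfies $e\ge l$, so the value is really broadcast by slot $e$. With all other entries set to zero,

$$
w=w^{(0)}+\sum_{p=1}^Kw^{(p)}.
$$

Continue each virtual run by Lemma 4, with fresh auxiliary variables. For all times, this gives

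$$
\mathbb E\hat w^{(p)}=\eta w^{(p)}+\delta^{(p)}.
$$

*Forecasts.* By induction, the laws of the prefixes used for plan $t$ are determined by $w$ in epochs up to $t-2$. The round robin broadcasts these data by slot $(t-1)\Delta+n-2\le t\Delta-N$. Plans $0$ and $1$ do not depend on $w$. The schedule is therefore $N$-forecastable.

*Control law.* Let $u(\cdot)$ denote the input sequence of the arbitrated design as a function of the run. Put $\bar\delta=K^{-1}\sum_p\delta^{(p)}$, and apply

$$
u^\star=\frac13\left[\frac1K\sum_{p=1}^K\mathbb E\,u(\hat w^{(p)})+u(-\bar\delta)+u\Bigl(\frac\eta Kw^{(0)}\Bigr)\right]. \tag{9}
$$

In step $k$, all agents know the assigned data on every segment with end $e<k$. They also know the data that determine the current prefixes as functions of the earlier auxiliary variables. By claim 3 of Lemma 4 and (3), agent $j$ can evaluate $u^j_k(\hat w^{(p)})$ for every value of the auxiliary variables, and hence its expectation.

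All agents also know $\bar\delta_{\le k}$ and $w^{(0)}_{\le k-1}$, and agent $j$ knows its own component of $w^{(0)}_k$. It can thus evaluate the other two terms as well. Hence (9) is a deterministic law of the form (3).

*Constraints.* All arguments of $u(\cdot)$ in (9) are runs. Their average with the same weights is

$$
\frac13\left[\frac\eta K\sum_{p=1}^Kw^{(p)}+\bar\delta-\bar\delta+\frac\eta Kw^{(0)}\right]=\rho w.
$$

By linearity, the true pair $(x_k,u^\star_k)$ is a finite convex combination of pairs produced by the arbitrated design. Each of these lies in $\mathcal Z_k$, and so does their combination. ∎

## V. Worst-Case Example

This section shows that both the power of $n$ and the logarithm of $N$ in (8) are needed, and that they multiply. In the example, a violation can be averted by hearing one suitable agent in time. Arbitration finds that agent with a single slot. A scheduler has to hear a constant fraction of the candidates, and cannot do so on all time scales at once.

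Fix integers $C,L\ge1$ and $\beta\ge2$, and put

$$
s=8C,\qquad D=\beta^{s+1},\qquad q=sD,\qquad M=\beta DL.
$$

*Agents.* There are $q$ teams of $D$ agents, and one additional agent called the referee. The members of each team are placed on the leaves of a complete $\beta$-ary tree of depth $s$, with $\beta$ members per leaf. All teams use the same tree. Let $D_\nu$ be the number of members of one team below node $\nu$.

*Periods.* A period is the sequence of slots generated by visiting the root, where visits are defined recursively:

- A visit to a leaf consists of $q\beta$ *reporting slots*.
- A visit to an inner node $\nu$ starts with $DD_\nu$ *spare slots*. Its children are then visited in order, and each of these visits is followed by $q\beta$ *auction slots*.

A period has $qD$ reporting slots, $sD^2=qD$ spare slots, and at most $2qD$ auction slots. Its length is at most $4qD$.

Let $k_\nu$ be the first step of the visit to $\nu$. If agent $j$ lies below the child $\nu'$ of $\nu$, its *waiting interval* at $\nu$ is $[k_\nu,k_{\nu'})$. Each team member has $s$ disjoint waiting intervals per period.

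A second tree is complete and $q$-ary, has depth $L$, and its leaves are called *accounts*. One period is executed for each of its inner nodes, in breadth-first order. In that period, team $a$ is responsible for the accounts below the $a$th child. Since $q\le\beta^{2s}$, the number of agents and the total duration $T$ satisfy

$$
qD+1\le q^2\le\beta^{32C},\qquad T\le8Dq^L\le q^{L+1}\le\beta^{32CL}. \tag{10}
$$

*Signals and constraints.* A *color* is a pair $(z,\alpha)$ of an account $z$ and a label $\alpha\in\{1,\dots,M\}$. The disturbance of each team member has one coordinate per color and ranges over the unit $\ell_1$ ball. The referee is undisturbed.

For every period, inner node $\nu$, and agent $j$ below $\nu$, three vectors indexed by the colors enter the constraints:

- $w^j_\nu$ is the disturbance of $j$ in step $k_\nu$.
- $y^j_\nu$ is the input of $j$ in step $k_\nu$.
- $g^j_\nu$ is part of the referee's input in step $k_{\nu'}$, directly after the waiting interval of $j$.

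For a color $c=(z,\alpha)$, define

$$
E_\nu(c)=\frac\beta{D_\nu}\sum_jw^j_\nu(c)-\beta\sum_jg^j_\nu(c), \tag{11}
$$

where the sums run over the members below $\nu$ of the team responsible for $z$. The *load* of the period on $z$ is $\max_{\nu,\alpha}E_\nu(z,\alpha)_+$. The constraints are

$$
0\le g^j_\nu\le y^j_\nu,\qquad\|y^j_\nu\|_1\le1,\qquad\text{the total load on each account is at most }3. \tag{12}
$$

These conditions are convex and polyhedral. Let each subsystem be a shift register that stores its last $T+1$ inputs and disturbances. The plant is then time-invariant, (12) is a terminal constraint in step $T$, and Assumption 1 holds.

**Theorem 7.** This plant has an arbitrated design with one channel that tolerates $1$. If $L=1$ and $N\ge1$, or if $N\ge\beta^{32CL}$, then no $N$-forecastable design with $C$ channels tolerates more than $8/(\beta L)$.

*Proof.* *The arbitrated design.* Each agent chooses $y^j_\nu=|w^j_\nu|$, with absolute values taken componentwise. The referee chooses $g^j_\nu=|w^j_\nu|$ if $j$ broadcast during its waiting interval at $\nu$, and $g^j_\nu=0$ otherwise. The first two constraints in (12) then hold. The reporting slots at a leaf are given to the agents at that leaf.

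Fix a team and an inner node $\nu$. Let $\bar w_p$ be the average of $w^j_\nu$ over the members below the $p$th child. It is known to all once that child has been visited. Since $\|\bar w_p\|_1\le1$, at most $\beta$ colors satisfy $\bar w_p(c)\ge1/\beta$. One of the subsequent auction slots is used for each such color. In that slot, the team members below later children of $\nu$ bid $|w^j_\nu(c)|$, and all other agents abstain.

The first term of (11) equals $\sum_p\bar w_p(c)$. If no summand reaches $1/\beta$, it is at most $1$. Otherwise, let $p$ be the first index at which this happens. The summands up to and including $p$ total at most $2$. Each later summand is at most the winning bid for $c$ after child $p$. The winner is heard within its waiting interval, so the second term of (11) offsets all later summands. Thus $E_\nu(c)\le2$, and a period adds at most $2$ to any account.

The loads that one team causes in a period sum to at most $D$. Indeed, each inner node contributes at most $\beta$ to this sum, and there are at most $\beta^s$ inner nodes.

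The spare slots suffice to *protect* $D$ teams, by hearing all their members below $\nu$ at the start of each visit to $\nu$. A protected team causes no load. Protect those teams whose accounts carry a combined load greater than $1$ at the start of the period. These loads can be computed from the transcript of the earlier periods.

By induction down the second tree, the accounts below the current node carry a combined load of at most $D+1$ when its period starts. Given this bound, at most $D$ teams need protection. The load below a protected child stays at most $D+1$, and the load below an unprotected child rises from at most $1$ to at most $D+1$. This completes the induction.

An account receives load only when it carries at most $1$, and it then receives at most $2$. Hence (12) holds.

*Forecastable designs.* Suppose that an $N$-forecastable design with $C$ channels tolerates $\rho$. For each period and team, select an account $z$ for which the team is responsible. This selection is specified below. A disturbance sequence is now constructed together with its transcript, and all disturbances other than the $w^j_\nu$ are zero.

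At step $k_\nu$, the construction will have fixed all earlier disturbances of the agents below $\nu$. Let $\bar y^j_\nu$ be the input that agent $j$ would apply if $w^j_\nu=0$. By (12), this vector is nonnegative and has $\ell_1$ norm at most $1$. For each team, there is therefore a label $\alpha$ such that $c=(z,\alpha)$ satisfies

$$
\sum_j\bar y^j_\nu(c)\le\frac DM=\frac1{\beta L}. \tag{13}
$$

Set $w^j_\nu=0$ if $j$ is scheduled during its waiting interval at $\nu$. Otherwise, let $w^j_\nu$ be $\rho$ times the unit vector of color $c$.

This definition is not circular. The senders of each slot are determined by the preceding transcript, and every value is fixed no later than its first broadcast. The waiting intervals at the ancestors of $\nu$ end before step $k_\nu$, so the earlier values are fixed by then, as required.

Next, $g^j_\nu\le\bar y^j_\nu$ holds for every $j$. If $j$ is heard in its waiting interval, this follows from $w^j_\nu=0$ and (12). Otherwise, change $w^j_\nu$ alone to zero. The transcript through the waiting interval is unchanged, and so is the referee's input $g^j_\nu$. Constraint (12) for the modified disturbance sequence gives the claim.

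A period contains $sqD$ waiting intervals and at most $4CqD=sqD/2$ broadcasts. Each broadcast falls in at most one waiting interval of its sender. Hence there are a team and a node $\nu$ such that at least half of the team's members below $\nu$ are not heard in their waiting intervals at $\nu$. Call such a team *neglected*. By (11) and (13), its selected account receives a load of at least

$$
\frac{\rho\beta}2-\frac1L. \tag{14}
$$

If $L=1$, each team has only one account, so no selection is needed. If $N\ge\beta^{32CL}$, then $N\ge T$ by (10), and the whole schedule up to $T$ is independent of the disturbances. In this case, follow a neglected team at each node of the second tree, starting at the root, until an account $z$ is reached. Select $z$ along this path, and select arbitrarily elsewhere.

In both cases, one account receives the load (14) in $L$ periods. Constraint (12) gives $L\rho\beta/2-1\le3$, that is, $\rho\le8/(\beta L)$. ∎

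**Corollary 8.** The upper bound in (1) holds for all $n\ge2$, $N\ge1$, and $C\ge8000$. The lower bound holds for all $C,N\ge1$ and $n\ge2^{32C}$. If $N\le n^{O(1)}$ as $n\to\infty$, then

$$
\Lambda(n,N,C)\le(\ln n)^{O(1)}\quad\Longleftrightarrow\quad C=\Omega\!\left(\frac{\ln n}{\ln\ln n}\right).
$$

*Proof.* For the upper bound, apply Theorem 6 with $m=1$ and $s=\lfloor C/8000\rfloor\ge C/16000$.

For the lower bound, apply Theorem 7 with

$$
\beta=\lfloor n^{1/(32C)}\rfloor\ge\tfrac12n^{1/(32C)},\qquad
L=\max\left(1,\left\lfloor\frac{\ln N}{\ln n}\right\rfloor\right)\ge\frac{\ln(nN)}{3\ln n},
$$

and add idle subsystems until there are $n$. If $L\ge2$, then $N\ge n^L\ge\beta^{32CL}$, as required.

If $\Lambda$ is polylogarithmic, then either $n<2^{32C}$ or $n^{1/(32C)}\le48\Lambda$. Both imply $C=\Omega(\ln n/\ln\ln n)$. Conversely, such a $C$ permits the choice $s=\Theta(\ln n/\ln\ln n)$ in Theorem 6, for which (8) is polylogarithmic. ∎

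## VI. Conclusions

For linear subsystems with convex constraints, symmetric polytopic disturbances, and loss-free broadcasts, the worst-case cost of exact AoI forecasts has been bounded from both sides. At a fixed and sufficiently large bandwidth factor $C$, it grows as $n^{\Theta(1/C)}\ln(nN)$ for large $n$. The polynomial part arises as soon as the senders of the next slot must be known, and longer forecasts add only a logarithmic factor. A bandwidth factor of order $\ln n/\ln\ln n$ removes the polynomial part.

The constants have not been optimized and are too large for design use. The controller (9) rests on games of exponential size, and the plants of Section V are constructed examples of high state dimension. Efficient synthesis, sharper bounds for structured plants such as platoons, and the extension to lossy links as in [1] remain open.
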